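# A Short Proof that Function-Space Regularization of Wide ReLU Networks Gives Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be regularized by penalizing its outputs with the inverse Gram matrix of the Neural Tangent Kernel (NTK). The main theorem of Chen et al. (2022) states that a wide ReLU network trained in this way approximates kernel ridge regression. We give a short proof that compares no trajectories and imports no results on wide networks. Completing the square identifies the limit on the training set, and an almost conserved quantity identifies it at a test point. Near-linearity of the network, at width polynomial in the depth, follows from one Neumann series. Our width bound is uniform in the regularization strength, but depends on the training set, in particular on the least eigenvalue of the Gram matrix. This dependence is not displayed in the original statement. We show that the statement is false without it.

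## 1. Introduction

Penalties on the weights of a neural network control its predictions only indirectly. Chen et al. (2022) instead penalize an estimate of the norm of the predictive function in the reproducing kernel Hilbert space of the NTK. Their Theorem 1 supports this choice: at any given test point, a sufficiently wide trained network is close to the kernel ridge regression solution.

Their argument involves three flows: training with the analytic penalty, training with an empirical penalty, and a linear system. Two variation-of-constants estimates compare these on the training set. For test points, the reader is asked to adapt Lemma F.1 of Arora et al. (2019). Control of the finite-width kernel comes from the same paper, which in turn uses the perturbation theory of Allen-Zhu et al. (2019).

In this paper, we work with the training flow alone. The regularized objective is a weighted least-squares loss whose targets are the ridge predictions, so training drives the network to those targets. Meanwhile, the difference between the test output and the kernel interpolant of the training outputs hardly moves. It starts small, and its final value is the error to be bounded.

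**Contributions.** We prove the theorem from a single differential inequality. We also give a short proof of the wide-network estimate behind that inequality, treating all layers at once in the perturbation step. The only outside tools are textbook facts on concentration and differential inclusions. A separate two-point example, which the proof does not use, shows how the width condition of Chen et al. (2022) must be read.

## 2. Preliminaries

The training set consists of inputs $\mathbf X=(x_1,\dots,x_N)$ in the unit ball of $\mathbb R^d$ and labels $y\in\mathbb R^N$. We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices. The constants $c,C>0$, and those in $O(\cdot)$, are absolute.

### 2.1. Networks and Their Kernels

Let $\sigma(z)=\max(z,0)$ and $\alpha=\sqrt{2/m}$. A network with $L$ hidden layers of width $m$ is given by

$$g_0=x,\qquad z_h=W_hg_{h-1},\qquad g_h=\alpha\,\sigma(z_h),\qquad f_\theta(x)=z_{L+1}\in\mathbb R .$$

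The vector $\theta$ lists all entries of $W_1,\dots,W_{L+1}$, and its initial value $\theta_0$ is standard Gaussian. As in Arora et al. (2019), whose setting Chen et al. (2022) adopt, the predictor is $F_\theta=\kappa f_\theta$ for a small multiplier $\kappa>0$.

For standard Gaussians $U,V$ with correlation $\rho$, put $\varphi(\rho)=2\,\mathbb E[\sigma(U)\sigma(V)]$. Then (Cho and Saul, 2009)

$$\varphi(0)=\frac1\pi,\qquad\varphi(1)=1,\qquad \varphi'(\rho)=2\,\mathbb P(U>0,V>0)=1-\frac{\arccos\rho}{\pi}.$$

Thus $\varphi$ is 1-Lipschitz and $\varphi'$ is $\frac12$-Hölder. For unit vectors with $\rho=\langle x,x'\rangle$, the layer covariances and the analytic NTK are

$$\Sigma_0=\rho,\qquad \Sigma_{h+1}=\varphi(\Sigma_h),\qquad \Theta=\sum_{h=0}^{L}\Sigma_h\prod_{j=h}^{L-1}\varphi'(\Sigma_j).\tag{1}$$

They extend to other inputs by positive homogeneity in each argument. In particular, $\Theta(x,x)=(L+1)\|x\|^2$.

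### 2.2. Kernel Ridge Regression and Regularized Training

Let $K=\Theta(\mathbf X,\mathbf X)$ have least eigenvalue $\lambda_0>0$. For $\zeta\ge0$, the ridge solution and the objective of Chen et al. (2022) are

$$f^*_\infty(x)=\Theta(x,\mathbf X)(K+\zeta NI)^{-1}y,\qquad \mathcal L(\theta)=\frac1N\|F_\theta(\mathbf X)-y\|^2+\zeta\,F_\theta(\mathbf X)^\top K^{-1}F_\theta(\mathbf X).$$

The objective sees only the training outputs, so a minimizer has to be selected. As in the original proof, it is selected by gradient flow from $\theta_0$, and $f^*_{nn}=\lim_{t\to\infty}F_{\theta(t)}$.

Since $\sigma$ has a kink, a *trajectory* means an absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$, where $\partial$ is the subdifferential of Clarke (1983). Solutions exist and can be continued as long as they stay bounded (Aubin and Cellina, 1984, Chapter 2). Statements about time derivatives hold almost everywhere.

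## 3. Equivalence with Kernel Ridge Regression

**Theorem 1** *Let $\varepsilon,\delta\in(0,1)$ and $\zeta\ge0$. Suppose that*

$$\kappa\le \frac{c\,\varepsilon}{\sqrt{\log(2N/\delta)}},\qquad m\ge\mathrm{poly}\big(1/\kappa,\,L,\,N,\,1/\lambda_0,\,\|y\|\big),$$

*where the polynomial is universal. Fix $x$ with $\|x\|=1$. With probability at least $1-\delta$, every trajectory converges to a global minimizer of $\mathcal L$, and*

$$|f^*_{nn}(x)-f^*_\infty(x)|\le\varepsilon .$$

**Proof** See Appendix 1. ■

Chen et al. (2022) write the width condition as $m\ge\mathrm{poly}(1/\kappa,L,1/(\lambda_0+\zeta N))$, without saying what the coefficients may depend on. The constants in their proof contain both $N$ and $1/\lambda_0$; see their Equations (2.16)–(2.18).

If the coefficients may depend on the training set in this way, Theorem 1 gives their theorem in full, with a width that does not depend on $\zeta$. If the coefficients must be independent of $\lambda_0$, Theorem 1 is weaker than their statement, but that statement is then false.

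**Proposition 2** *Take $L=1$, $d=N=2$ and $\zeta=1/2$, with inputs $x_\pm=(\cos\psi,\pm\sin\psi)$ and labels $y_\pm=\pm1$, where $\psi=m^{-2}$. Let $e_2=(0,1)$. Then $f^*_\infty(\pm e_2)=O(m^{-2})$. However, for every sufficiently small fixed $\kappa$ and all large $m$, with probability at least $1/2$ every trajectory satisfies*

$$\liminf_{t\to\infty}\big[F_{\theta(t)}(e_2)-F_{\theta(t)}(-e_2)\big]\ge1/8 .$$

**Proof** See Appendix 2. ■

Here $\lambda_0+\zeta N\ge1$, and $L$, $N$, $y$ are fixed. Yet for $\varepsilon\le1/20$ and $\delta<1/4$, the conclusion fails at one of $\pm e_2$ at arbitrarily large widths. The proof of Theorem 1 shows the actual role of $\lambda_0+\zeta N$: it bounds from below the rate at which the excess loss decays.

### 3.1. Structure of the Proof

Put $M=I+\zeta NK^{-1}$ and $\bar y=M^{-1}y=f^*_\infty(\mathbf X)$. Completing the square gives

$$\mathcal L=\frac2N\,E+\text{const},\qquad E=\frac12\,r^\top Mr,\qquad r=F_\theta(\mathbf X)-\bar y.\tag{2}$$

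We rescale time so that $\dot\theta\in-\kappa^{-2}\partial E$, and write $\xi=Mr$. The other quantity we follow is

$$\Phi(\theta)=F_\theta(x)-\Theta(x,\mathbf X)K^{-1}F_\theta(\mathbf X).\tag{3}$$

In a wide network, $\dot F(\cdot)\approx-\Theta(\cdot,\mathbf X)\xi$. Substituting this into (2) shows that $E$ decays exponentially. Substituting it into (3) gives $\dot\Phi\approx0$, whatever $\xi$ is. Once $r=0$, the value of $\Phi$ is exactly $F_\theta(x)-f^*_\infty(x)$.

Lemma 1 below justifies the approximation. Lemma 2 serves only to make $\kappa$ independent of the depth, as the original statement requires. Without it, the immediate bound $\Sigma_L\preceq\Theta$ gives the theorem with $\kappa$ smaller by a factor $\sqrt{L+1}$.

## 4. Related Work

**Regularization and Kernel Regression.** Jacot et al. (2018) introduced the NTK, and Arora et al. (2019) proved the case $\zeta=0$ of the theorem. Hu et al. (2020) and Lee et al. (2020) obtain ridge regression from penalties on the parameters. Zhou et al. (2026) compare deep ReLU networks with kernel gradient descent, at a width that grows with the training horizon.

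**Lazy Training.** Using decay of the loss to keep the weights near initialization is standard (Du et al., 2019). For smooth models, Chizat et al. (2019) treat strongly convex losses, and Plenk et al. (2026) treat more general function-space losses, by comparison with the linearized flow. Exact conservation of (3) at infinite width is implicit in the closed-form solutions of Jacot et al. (2018) and Lee et al. (2019). We differentiate (3) along the finite network's own trajectory, which makes a comparison unnecessary.

**Finite-Width Estimates.** The content of Lemma 1 is essentially known, with better exponents (Arora et al., 2019, Theorem 3.1; Allen-Zhu et al., 2019, Theorem 5). Our backward pass uses the Gaussian conditioning of Yang (2019) and Arora et al. (2019). Testing weight products on sparse vectors, counting sign changes and using secant slopes are ideas of Allen-Zhu et al. (2019). Writing a network as one implicit equation appears in El Ghaoui et al. (2021). Our simplification is to combine these so that one submatrix bound and one Neumann series replace the separate forward, intermediate and backward perturbation estimates.

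**Kernel Expansions.** Lemma 2 sharpens the inequality $\Sigma_L\preceq\Theta$ used by He et al. (2020). It relies on the power series viewpoint of Daniely et al. (2016). The linear growth of $\Theta$ with depth, which we reprove at $\rho=0$, is known (Xiao et al., 2020).

## 5. Conclusion

The equivalence between function-space regularization and kernel ridge regression follows from a decaying quadratic form and an almost conserved linear one. The width is polynomial in the depth and uniform in the penalty, although we have not optimized its large degree. The penalty does not remove the dependence on $\lambda_0$.

# Supplementary Material

## 1. Proofs and Derivations

### 1.1. Near-Linearity of Wide Networks

We use Gaussian tail bounds and two textbook facts (Vershynin, 2018, Chapters 2 and 4).

**Bernstein's inequality.** Let $Y_1,\dots,Y_m$ be independent with $|Y_i|\le2|U_iV_i|$, where $U_i,V_i$ are centered Gaussians, possibly dependent, with standard deviations at most $a,b$. For $0<\tau\le1$,

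$$\mathbb P\Big(\Big|\frac1m\sum_i(Y_i-\mathbb EY_i)\Big|>\tau ab\Big)\le2e^{-cm\tau^2}.$$

The same holds with $ab=1$ if instead $|Y_i|\le2$.

**Nets.** The unit sphere of $\mathbb R^s$ has a subset $\mathcal N$ of size at most $9^s$ such that $\|H\|\le2\max_{u,v\in\mathcal N}|u^\top Hv|$ for every $s\times s$ matrix $H$.

**Lemma 1** *Let $\|x\|,\|x'\|\le1$, $\eta,\delta\in(0,1]$ and $R>0$. If $m\ge C(L^2/\eta)^{26}(R^2+\log(2/\delta))$, then with probability at least $1-\delta$:*

*(a) at $\theta_0$, we have $|\langle g_L(x),g_L(x')\rangle-\Sigma_L(x,x')|\le\eta$ and $|\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(x')\rangle-\Theta(x,x')|\le\eta$;*

*(b) the map $\theta\mapsto f_\theta(x)-\langle\nabla f_{\theta_0}(x),\theta\rangle$ is $\eta$-Lipschitz on the ball $\|\theta-\theta_0\|\le R$.*

**Proof** By homogeneity, assume that $x,x'$ are unit vectors. Put $\gamma=c_0\eta^2/L^4$ for a small absolute $c_0$. The hypothesis becomes $m\ge C\gamma^{-13}(R^2+\log(2/\delta))$, with $C$ as large as we need. Unmarked network quantities refer to $x$ and $\theta_0$, and primed ones to $x'$ and $\theta_0$.

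Stack the preactivations into $z=(z_1,\dots,z_{L+1})\in\mathbb R^n$, where $n=Lm+1$. Then

$$z=A\sigma(z)+(W_1x,0,\dots,0),$$

where the nilpotent matrix $A$ has blocks $\alpha W_{h+1}$ in positions $(h+1,h)$ and zeros elsewhere. Let $D=\operatorname{diag}(\mathbf 1_{z>0})$, with blocks $D_h$, and set

$$G=(I-AD)^{-1},\qquad T=GA,\qquad\text{so that}\quad G=I+TD.$$

The nonzero blocks of $T$ are $T_{kh}=(\alpha W_k)D_{k-1}\cdots D_{h+1}(\alpha W_{h+1})$ for $k>h$. The last row $q^\top$ of $G$ is the backpropagated gradient:

$$q_{L+1}=1,\qquad q_h=\alpha D_hW_{h+1}^\top q_{h+1},\qquad\nabla_{W_h}f=q_hg_{h-1}^\top.\tag{4}$$

This gradient exists almost surely on the event that no $g_h$ vanishes.

With one stated exception, each concentration estimate below has tolerance $\gamma/L$ and fails with probability at most $2e^{-cm\gamma^2/L^2}$. We add up these probabilities at the end.

*Step 1: the forward pass.* Condition on the layers before $W_h$, and let $\rho_{h-1}$ be the cosine of the angle between $g_{h-1}$ and $g'_{h-1}$. Bernstein's inequality over the rows of $W_h$ gives

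$$\frac{\langle g_h,g_h'\rangle}{\|g_{h-1}\|\|g'_{h-1}\|}=\varphi(\rho_{h-1})+O(\gamma/L),\qquad\alpha^2\operatorname{tr}(D_hD_h')=\varphi'(\rho_{h-1})+O(\gamma/L).$$

The same holds for the pairs $(x,x)$ and $(x',x')$. Hence each layer changes the norms by a factor $1+O(\gamma/L)$, and $\rho_h=\varphi(\rho_{h-1})+O(\gamma/L)$. As $\varphi$ is 1-Lipschitz, the errors add. For all three pairs we obtain

$$\langle g_h,g_h'\rangle=\Sigma_h+O(\gamma),\qquad\alpha^2\operatorname{tr}(D_hD_h')=\varphi'(\Sigma_{h-1})+O(\sqrt\gamma).\tag{5}$$

Next let $v$ be a unit vector determined by $W_1,\dots,W_h$. Apply to it, in turn, the matrices $\alpha D_jW_j$ for $h<j<k$. For a standard Gaussian row $w$ and any fixed vectors $g,b$, the symmetry $w\mapsto-w$ gives $2\,\mathbb E[\mathbf 1_{\langle w,g\rangle>0}\langle w,b\rangle^2]\le\|b\|^2$. By Bernstein's inequality, each matrix therefore multiplies the squared norm by at most $1+\gamma/L$.

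The resulting vector has norm at most 2 and is independent of $W_k$. So for any fixed unit vector $u$, a Gaussian tail bound gives

$$|u^\top T_{kh}v|\le\gamma/L.\tag{6}$$

*Step 2: the backward pass.* Fix $1\le h\le L$, and let $\Pi$ project onto the span of $g_h,g_h'$. With an independent copy $W^\sharp$ of $W_{h+1}$, put

$$\widehat W=W_{h+1}(I-\Pi)+W^\sharp\Pi .$$

Condition on $W_{h+1}\Pi$ and on all other layers. This fixes both forward passes, and hence $D_h,D'_h,q_{h+1},q'_{h+1}$. The matrix $\widehat W$ is still standard Gaussian.

Suppose that $\|q_{h+1}\|,\|q'_{h+1}\|\le2$. The vectors $p=\alpha W_{h+1}^\top q_{h+1}=T_{L+1,h}^\top$ and $\hat p=\alpha\widehat W^\top q_{h+1}$ differ by $\Pi p-\Pi\hat p$. Both terms have norm $O(\gamma)$: test them on an orthonormal basis of the range of $\Pi$, using (6) for the first and a Gaussian tail bound for the second. Thus $\|q_h-D_h\hat p\|=O(\gamma)$, and likewise for $x'$. Bernstein's inequality over the columns of $\widehat W$, together with (5), now gives for all three pairs

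$$\langle q_h,q_h'\rangle=\varphi'(\Sigma_{h-1})\langle q_{h+1},q_{h+1}'\rangle+O(\sqrt\gamma).$$

Since $0\le\varphi'\le1$, downward induction on $h$ accumulates an error $O(L\sqrt\gamma)$ and preserves the bound of 2 on the norms. By (1), (4) and (5),

$$\langle\nabla f_{\theta_0}(x),\nabla f_{\theta_0}(x')\rangle=\sum_{h=0}^L\langle g_h,g_h'\rangle\langle q_{h+1},q'_{h+1}\rangle=\Theta(x,x')+O(L^2\sqrt\gamma).$$

This proves (a).

*Step 3: changing few activations has little effect.* Let $s=\lceil\gamma^3n\rceil$. Summing (6) over blocks gives $|u^\top Tv|\le\gamma$ for fixed unit vectors $u,v\in\mathbb R^n$. Apply this to nets on all pairs of sets of $s$ coordinates, which makes at most $(9e/\gamma^3)^{2s}$ pairs $(u,v)$. It follows that every $s\times s$ submatrix of $T$ has norm at most $2\gamma$.

The coordinates split into $O(\gamma^{-3})$ sets of size at most $s$. So any $s$ rows or $s$ columns of $T$ have norm $O(\gamma^{-1/2})$, and $\|T\|=O(\gamma^{-2})$.

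Let $D^*=D+\Delta$ be diagonal with entries in $[0,1]$, where $\Delta$ is supported on at most $s$ coordinates. Let $P$ project onto those coordinates. Then

$$(I-AD^*)^{-1}=(I-T\Delta)^{-1}G=G+T\Delta\sum_{j\ge0}(PT\Delta)^j\,PG.$$

Here $\|PT\Delta\|\le2\gamma$, both $\|T\Delta\|$ and $\|PG\|$ are $O(\gamma^{-1/2})$, and the last row of $T\Delta$ has norm at most $2\gamma$. Therefore the inverse has norm $O(\gamma^{-2})$, and its last row is within $O(\sqrt\gamma)$ of $q^\top$.

If $\tilde A$ comes from a point $\tilde\theta$ of the ball, then $\|\tilde A-A\|\le\alpha R$. Replacing $A$ by $\tilde A$ thus changes the inverse by $O(\gamma^{-4}\alpha R)=O(\sqrt\gamma)$. Uniformly in $D^*$ and $\tilde\theta$, for some $B=O(\gamma^{-2})$,

$$\|(I-\tilde AD^*)^{-1}\|\le B,\qquad\|e_n^\top(I-\tilde AD^*)^{-1}-q^\top\|=O(\sqrt\gamma).\tag{7}$$

*Step 4: few activations change.* Let $\tau=\gamma^3/8$. Given the preceding layers, the coordinates of $z_h$ are independent Gaussians of variance $1+O(\gamma)$, so each lies in $[-\tau,\tau]$ with probability at most $\tau$. By Bernstein's inequality, this time with tolerance $\tau$, at most $2\tau Lm\le s/4$ hidden coordinates of $z$ lie in that interval.

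Say that a hidden coordinate *switches* at $\tilde\theta$ if its signs in $\tilde z$ and $z$ differ. If $\|\tilde z-z\|\le3BR$, the number of switches is at most

$$s/4+(3BR/\tau)^2\le s/2.$$

For two points $\tilde\theta,\bar\theta$ of the ball, use secant slopes to write $\sigma(\tilde z)-\sigma(\bar z)=D^*(\tilde z-\bar z)$ on the hidden coordinates. We can take $D^*=D$ except at coordinates that switch at $\tilde\theta$ or $\bar\theta$. Subtracting the two network equations gives

$$\tilde z-\bar z=(I-\tilde AD^*)^{-1}\big((\tilde W_h-\bar W_h)\,\bar g_{h-1}\big)_{h=1}^{L+1}.\tag{8}$$

First take $\bar\theta=\theta_0$. Since $\|g_h\|\le2$, (7) and (8) show that $\|\tilde z-z\|\le3BR$ implies $\|\tilde z-z\|\le2BR$. By continuity along rays from $\theta_0$, the latter bound holds on the whole ball. Hence every point of the ball has at most $s/2$ switches and satisfies $\|\tilde g_h-g_h\|\le2\alpha BR$.

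So (7) applies to (8) for every pair of points. Comparing the last coordinate of (8) with (4) gives

$$\big|f_{\tilde\theta}(x)-f_{\bar\theta}(x)-\langle\nabla f_{\theta_0}(x),\tilde\theta-\bar\theta\rangle\big|\le\big(O(\sqrt\gamma)+2\alpha B^2R\big)\|\tilde\theta-\bar\theta\|\le\eta\|\tilde\theta-\bar\theta\|.$$

This proves (b).

The total failure probability is at most

$$CL^3(9e/\gamma^3)^{2s}e^{-cm\gamma^2/L^2}+2Le^{-cm\gamma^6}.$$

Since $s\le4\gamma^3Lm$ and $\gamma\le c_0L^{-4}$, we have $2s\log(9e/\gamma^3)\le cm\gamma^2/(2L^2)$. The bound on $m$ then makes the total at most $\delta$. ■

### 1.2. Variance at Initialization

**Lemma 2** *As positive semidefinite kernels, $(L+1)\Sigma_L\preceq C\,\Theta$.*

**Proof** It suffices to consider unit vectors. Each power $\langle x,x'\rangle^k$ is a positive semidefinite kernel, so we compare Taylor coefficients in $\rho$. Those of $\varphi$ are nonnegative and sum to 1, because $\varphi'=\frac12+\frac1\pi\arcsin$. The same then holds for every $\Sigma_h$.

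Write $\Sigma_{L-h}(\rho)=\sum_ka_k\rho^k$. By the chain rule, the $h$-th summand of $\Theta$ in (1) is $\sum_kka_k\Sigma_h^k$, whereas $\Sigma_L=\sum_ka_k\Sigma_h^k$. So each of the $L+1$ summands dominates $\Sigma_L$ in every nonconstant coefficient.

As $\Sigma_L(0)\le1$, it remains to show that $\Theta(0)\ge c(L+1)$. For $0\le\ell\le1$,

$$\sqrt{2\ell}/\pi\le1-\varphi'(1-\ell)\le\sqrt\ell/2.$$

Put $\ell_h=1-\Sigma_h(0)$. Integrating the lower bound gives $\ell_{h+1}\le\ell_h-\ell_h^{3/2}/4$, and hence $\ell_{h+1}^{-1/2}\ge\ell_h^{-1/2}+1/8$. The upper bound then gives $\varphi'(\Sigma_h(0))\ge(h+4)/(h+8)$.

For $h\ge L/2$, the product in (1) at $\rho=0$ is therefore at least $e^{-4}$, and $\Sigma_h(0)\ge1/\pi$. There are at least $(L+1)/2$ such indices. ■

### 1.3. Proof of Theorem 1

Set $x_0=x$, $k=\Theta(\mathbf X,x)$ and $v=(1,-K^{-1}k)\in\mathbb R^{N+1}$. Then $\Phi=\sum_{i=0}^Nv_iF_\theta(x_i)$, and

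$$\sum_iv_i\Theta(x_i,\mathbf X)=0,\qquad 0\le\sum_{i,j}v_iv_j\Theta(x_i,x_j)=L+1-k^\top K^{-1}k\le L+1.\tag{9}$$

In particular, $\|v\|_1\le\beta:=1+\sqrt{N(L+1)/\lambda_0}$. Define

$$\Gamma=\frac{2\sqrt N(\sqrt N+\|y\|)}{\lambda_0},\qquad R=\frac{4L\Gamma}\kappa,\qquad\eta=\min\Big\{\frac1{\beta^2},\ \frac{\lambda_0}{12LN},\ \frac{\varepsilon}{12L\beta\Gamma}\Big\}.$$

Apply Lemma 1 to all pairs from $x_0,\dots,x_N$, with total failure probability $\delta/2$. The required width has the stated form, because $1/\varepsilon$ and $\sqrt{\log(2N/\delta)}$ are $O(1/\kappa)$.

**Initialization.** Given the hidden layers, $\Phi(\theta_0)$ is a centered Gaussian with variance $\kappa^2\|\sum_iv_ig_L(x_i)\|^2$. The first estimate in Lemma 1(a) concerns only those layers. When it holds, Lemma 2 and (9) bound the variance by $\kappa^2(C+\eta\beta^2)=O(\kappa^2)$. Likewise, each $F_{\theta_0}(x_i)$ has variance at most $2\kappa^2$. By the choice of $\kappa$, outside a further event of probability $\delta/2$,

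$$|\Phi(\theta_0)|\le\varepsilon/2,\qquad\|r(0)\|\le\|F_{\theta_0}(\mathbf X)\|+\|\bar y\|\le\sqrt N+\|y\|.$$

The rest of the proof is deterministic.

**The differential inequality.** Follow a trajectory for as long as $\|\theta-\theta_0\|<R$. Let $J_i=\nabla f_{\theta_0}(x_i)$, so that $\|J_i\|\le\sqrt{L+2}$. By Lemma 1(b), every subgradient of $f_\theta(x_i)$ is within $\eta$ of $J_i$. Clarke's chain rule, $\partial E\subseteq\kappa\sum_j\xi_j\,\partial f_\theta(x_j)$, gives

$$\Big\|\kappa\dot\theta+\sum_{j=1}^N\xi_jJ_j\Big\|\le\eta\|\xi\|_1,\qquad\kappa\|\dot\theta\|\le3L\|\xi\|_1.$$

Lemma 1(b) also gives $|\dot F(x_i)-\kappa\langle J_i,\dot\theta\rangle|\le\eta\kappa\|\dot\theta\|$. Combining these with Lemma 1(a),

$$\big|\dot F(x_i)+\Theta(x_i,\mathbf X)\,\xi\big|\le6L\eta\|\xi\|_1,\qquad i=0,\dots,N.\tag{10}$$

**Training points.** Put $\lambda=\lambda_0+\zeta N$. Then $MKM=M(K+\zeta NI)\succeq\lambda M$ and $\|M\|=\lambda/\lambda_0$. By (10),

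$$\dot E=\xi^\top\dot r\le-\xi^\top K\xi+6L\eta N\|\xi\|^2\le-\tfrac12\xi^\top K\xi\le-\lambda E.$$

Hence $\|\xi(t)\|\le\sqrt{2\|M\|E(t)}\le(\lambda/\lambda_0)\|r(0)\|e^{-\lambda t/2}$, and so $\int\|\xi\|_1\,dt\le\Gamma$.

The trajectory therefore has length at most $3L\Gamma/\kappa<R$. It never leaves the ball, exists for all time, and converges to a point $\theta_\infty$ with $E=0$. By (2), this is a global minimizer, and $F_{\theta_\infty}(\mathbf X)=\bar y$.

**The test point.** By (9) and (10), $|\dot\Phi|\le6L\eta\beta\|\xi\|_1$. Since $k^\top K^{-1}\bar y=f^*_\infty(x)$,

$$|f^*_{nn}(x)-f^*_\infty(x)|=|\Phi(\theta_\infty)|\le|\Phi(\theta_0)|+6L\eta\beta\Gamma\le\varepsilon.\qquad■$$

## 2. Necessity of the Dependence on the Least Eigenvalue

The targets $\bar y$ in Proposition 2 are tiny, but the slope between them is of order one. We show that the finite network produces this slope by changing its predictions far from the data.

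**Proof of Proposition 2** Throughout, $o(1)$ refers to $m\to\infty$ with $\kappa$ fixed.

**The loss.** Here $\Theta=\varphi(\rho)+\rho\varphi'(\rho)$. The eigenvectors $(1,1)$ and $(1,-1)$ of $K$ have eigenvalues $4-o(1)$ and $\lambda_0=2\psi/\pi+O(\psi^2)$. Thus $f^*_\infty=(\Theta(\cdot,x_+)-\Theta(\cdot,x_-))/(1+\lambda_0)$, which is $O(\psi)$ at $\pm e_2$. Define the mean and the slope

$$U=\frac{F(x_+)+F(x_-)}2,\qquad Q=\frac{F(x_+)-F(x_-)}{2\sin\psi}.$$

Then (2) reads $E=\mu U^2+\nu(Q-Q_*)^2$, where

$$\mu\to\frac54,\qquad\nu=\Big(1+\frac1{\lambda_0}\Big)\sin^2\psi\to0,\qquad Q_*=\frac{\lambda_0}{(1+\lambda_0)\sin\psi}\to\frac2\pi.$$

Put $\omega=\|\xi_+x_++\xi_-x_-\|$ and $V(t)=\int_0^t\omega$. For large $m$,

$$\omega^2=4\mu^2U^2\cos^2\psi+4\nu^2(Q-Q_*)^2\ge4\max\{E-\nu(Q-Q_*)^2,\ \nu E\}.\tag{11}$$

**Initialization.** Write $F(x)=\kappa\alpha\sum_ja_j\sigma(\langle w_j,x\rangle)$ and $n_j=\max(|a_j|,|w_{j1}|,|w_{j2}|)$, and mark initial values by a superscript 0. Call $\{|w_{j1}|\le|w_{j2}|\tan\psi\}$ the *wedge*. Outside it, neuron $j$ is active on both inputs if $w_{j1}>0$, and is inactive on both, hence frozen, if $w_{j1}<0$. Let

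$$S_b=\{j:\ 0<w^0_{j1}\le(\alpha/\kappa)(b|a^0_j|+m^{-1/4})\}.$$

By Gaussian tails and Chebyshev's inequality, for large $m$ the following hold together with probability at least $1/2$.

1. No neuron starts in the wedge, $\max_jn_j^0\le\log m$, and $\sum_j(n_j^0)^2\le4m$.
2. $\alpha^2\sum_{w^0_{j1}>m^{-1/4}}(a_j^0)^2=1+o(1)$.
3. $U(0)$, $Q(0)$ and $\kappa\alpha\sum_{w^0_{j1}<0}a^0_jw^0_{j2}$ are $O(\kappa)$.
4. For $b\in\{\sqrt\kappa,3/4\}$, we have $\kappa\alpha\sum_{j\in S_b}(|a_j^0w_{j2}^0|+m^{-1/4})=2b/\pi+o(1)$.

In the last item, the mean is $\alpha^2mb\,\mathbb E[(a^0_j)^2|w^0_{j2}|]/\sqrt{2\pi}+o(1)=2b/\pi+o(1)$, and the variance is $o(1)$.

**Motion of the neurons.** For some $\chi_{j\pm}\in\partial\sigma(\langle w_j,x_\pm\rangle)\subseteq[0,1]$,

$$\dot a_j=-\frac\alpha\kappa\sum_\pm\xi_\pm\sigma(\langle w_j,x_\pm\rangle),\qquad\dot w_j=-\frac\alpha\kappa\,a_j\sum_\pm\xi_\pm\chi_{j\pm}x_\pm.$$

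Since $|\xi_++\xi_-|\le2\omega$ and $|\xi_\pm|\sin\psi\le\omega$, both $|\dot a_j|$ and $|\dot w_{j2}|$ are $O(\alpha\omega n_j/\kappa)$. Outside the wedge, $|\dot w_{j1}|\le\alpha\omega|a_j|/\kappa$. Inside it, $|w_{j1}|<n_j$ unless $n_j=0$. Hence $\dot n_j=O(\alpha\omega n_j/\kappa)$.

As long as $V\le3/4$, it follows that $n_j\le2n_j^0$, and that $a_j$ and $w_{j2}$ move by $O(\alpha Vn_j^0/\kappa)$. Consequently, an initially active neuron that reaches the wedge while $V\le b$ belongs to $S_b$.

Let $\bar Q=\kappa\alpha\sum_{w^0_{j1}>0}a_jw_{j2}$. The slope $Q$ is the same sum with weights in $[0,1]$, and the weight is 1 for neurons that have not reached the wedge. So for either value of $b$, while $V\le b$,

$$|Q-\bar Q|\le\frac{2b}\pi+o(1),\qquad\bar Q=O(\kappa+b),\qquad F(e_2)-F(-e_2)=\bar Q+O(\kappa).\tag{12}$$

The last identity uses $\sigma(z)-\sigma(-z)=z$ and item 3.

**A bound on $V$.** A locally Lipschitz semialgebraic function $E$ satisfies $\dot E=\langle g,\dot\theta\rangle$ for all $g\in\partial E$, almost everywhere along any absolutely continuous curve (Davis et al., 2020, Section 5). While $V\le3/4$, the neurons in item 2 stay active, so

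$$-\dot E=\kappa^2\|\dot\theta\|^2\ge(1-o(1))\,\omega^2.\tag{13}$$

First consider the initial time interval, possibly empty, on which $E>\nu/2$ and $V<\sqrt\kappa$. There $Q=O(\sqrt\kappa)+o(1)$ by (12), so $(Q-Q_*)^2\le1/2$. By (11) and (13),

$$\dot V\le-(1+o(1))\frac{d}{dt}\sqrt{E-\nu/2}.$$

Thus $V\le(1+o(1))\sqrt{E(0)}=O(\kappa)+o(1)<\sqrt\kappa$ on this interval, which can therefore end only with $E\le\nu/2$.

From then on, (11) and (13) give $\dot V\le-(1+o(1))\frac{d}{dt}\sqrt{E/\nu}$. Hence, for all time,

$$V\le2^{-1/2}+O(\kappa)+o(1)<3/4.$$

**The limit.** By (11) and (13), $\dot E\le-3\nu E$, so $Q\to Q_*$. Applying (12) with $b=3/4$,

$$\liminf_{t\to\infty}\,[F(e_2)-F(-e_2)]\ge\frac2\pi-\frac3{2\pi}-O(\kappa)-o(1)\ge\frac18$$

for small $\kappa$ and large $m$. ■
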